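\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DL}{\mathsf{DL}}
\newcommand{\BA}{\mathsf{BA}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\ov}{\overline}
\newcommand{\aand}{\ \&\ }

\title{A Complete Algorithm for Local Correspondence\\ on Distributive and Boolean spd-Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the theorem of De Domenico et al.\ that clopen-analytic inequalities have first-order correspondents on algebras with subordination, precontact and dual precontact relations (spd-algebras). Over arbitrary lattices, we extend it to the class of \emph{weakly analytic} inequalities, which define conditions that no set of clopen-analytic inequalities defines. Over Boolean algebras with arbitrary normal operators, we prove the converse: every inequality with a local correspondent, i.e.\ one that is correct for each assignment separately, is equivalent to a weakly analytic inequality. Over distributive lattices and over Boolean algebras, with operators subject only to normality and optional residuation laws, we give an algorithm which decides whether an arbitrary inequality has a local correspondent, and computes one if it does. In contrast, the existence of a global correspondent is undecidable over Boolean algebras with two modal operators and one subordination relation.
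\end{abstract}

\section{Introduction}

A normative system in input/output logic \cite{MT} can be modelled by a subordination relation on an algebra of propositions \cite{wollic}. Permission systems are modelled in the same way by precontact and dual precontact relations \cite{obl}, and region-based theories of space use the same structures. Each such relation induces modal operators which are \emph{slanted} \cite{DP}: their values lie in the canonical extension of the algebra. A modal axiom is therefore a statement about filters and ideals, and one asks when it can be replaced by a first-order condition on the relations.

De Rudder, Hansoul and Stetenfeld \cite{DHS} studied this question for Boolean subordination algebras, and individual axioms were treated in \cite{wollic,obl}. The closest predecessor of the present paper is the theorem of De Domenico, Farjami, Manoorkar, Palmigiano, Panettiere and Wang \cite[Theorem 3.1]{src}, by which every \emph{clopen-analytic} inequality has a computable first-order correspondent on spd-algebras. Their method was subsequently adapted to slanted implications \cite{NI}. These results give sufficient conditions, and do not determine what happens for inequalities of other shapes.

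The procedure of \cite{src} treats each assignment separately, so the correspondents it produces are \emph{local} (cf.\ Definition \ref{def:local}). In the present paper, we determine which inequalities have such correspondents in the basic distributive and Boolean settings. Our results are the following.
\begin{enumerate}
\item Over any variety of normal lattice expansions, every \emph{weakly analytic} inequality has a local correspondent of linear size (Theorem \ref{thm:corr}). This properly extends \cite[Theorem 3.1]{src}, even up to equivalence of axioms (Example \ref{ex:mck}).
\item Over Boolean algebras with normal operators and, optionally, their residuals, an inequality has a local correspondent if and only if it is equivalent to a weakly analytic one (Theorem \ref{thm:main}).
\item A negation-free inequality has a local correspondent over distributive lattices with such operators if and only if it has one over Boolean algebras. In both settings the property is decidable, and a correspondent can be computed whenever one exists (Theorem \ref{thm:decide}).
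\end{enumerate}
Locality is essential for the algorithm. In analogy with Chagrova's theorem for Kripke frames \cite{Ch}, the existence of a global correspondent is undecidable over Boolean algebras with two operators (Theorem \ref{thm:undec}).

The proof of item 1 follows the approximation and flattening method of \cite{src}, and uses a variant of the syntactically closed and open formulas of canonicity theory \cite{CP,DHS,DP}. The main work lies in items 2 and 3, where we show that every failure of local correspondence is caused by one of two kinds of finite configuration. Here we use the usual saturation argument for modal preservation theorems \cite[Chapter 2]{BRV}, and a gluing construction akin to sheaves over Boolean spaces \cite{BW}. The plan of deciding membership in a fragment through a preservation theorem and sets of types has a precedent in the work of Lutz, Piro and Wolter on description logics \cite{LPW}.

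\paragraph{Structure of the paper.} Section \ref{sec:prelim} fixes the algebraic and relational semantics. Section \ref{sec:corr} proves the extended correspondence theorem, and Section \ref{sec:ex} gives two separating examples. Section \ref{sec:obs} introduces obstructions and shows that they exclude local correspondents. Section \ref{sec:char} proves the characterization, and Section \ref{sec:dec} derives the algorithm. Section \ref{sec:concl} lists questions left open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spd-algebras and their canonical extensions}

We use the setting of \cite[Section 2]{src}. An \emph{LE-algebra} $A$ is a bounded lattice with finite sets $\FF_A,\GG_A$ of \emph{standard} operations. We write $c(\ov x;\ov y)$ for an operation with monotone coordinates $\ov x$ and antitone coordinates $\ov y$. Each $f\in\FF_A$ preserves finite joins in its monotone coordinates, and turns finite meets into joins in its antitone ones. Each $g\in\GG_A$ has the dual properties.

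A \emph{subordination} from one lattice to another is a relation $\prec$ such that every $\{b\mid a\prec b\}$ is a filter and every $\{a\mid a\prec b\}$ is an ideal. An \emph{spd-algebra} $\HH$ is an LE-algebra $A$ with finitely many subordinations from $A$ to $A$, from $A$ to its order dual $A^\partial$, and from $A^\partial$ to $A$. The last two kinds are the complements of the precontact and dual precontact relations. We say that $\HH$ is \emph{over} a variety $\VV$ if $A\in\VV$.

The canonical extension of $A$ is denoted $A^\delta$. Meets of elements of $A$ are \emph{closed}, and joins of elements of $A$ are \emph{open}. Each relation of $\HH$ induces two unary \emph{slanted} connectives. For $\prec$ from $A$ to $A$, these are
\[\Diamond a=\bigwedge\{b\mid a\prec b\},\qquad \blacksquare b=\bigvee\{a\mid a\prec b\},\]
and the other cases are their order variants. Adding the slanted connectives defined by meets to $\FF_A$, and those defined by joins to $\GG_A$, gives the sets $\FF$ and $\GG$ of connectives of the language $\LL$. For slanted $f,g$ and $a,b\in A$, each of the conditions $f(a)\le b$ and $b\le g(a)$ is expressed by an atomic formula of $\HH$.

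All connectives extend to $A^\delta$, giving an algebra $\HH^\delta$. We use the following facts and their order duals \cite[Sections 2.1 and 2.3]{src}.
\begin{itemize}
\item[(F1)] Every element is a join of closed elements (\emph{denseness}). Meets and finite joins of closed elements are closed. If $A$ is distributive, then $A^\delta$ is the lattice of upsets of its prime filters.
\item[(F2)] If a down-directed meet of closed elements $k_i$ is below an open element $o$, then $k_i\le a\le o$ for some $i$ and some $a\in A$ (\emph{compactness}).
\item[(F3)] Each $f\in\FF$ preserves all joins in its monotone coordinates, and turns all meets into joins in its antitone ones. For closed $\ov k$ and open $\ov o$, and with $\ov a,\ov b$ ranging in $A$,
\begin{equation}\label{eq:cont}
f(\ov k;\ov o)=\bigwedge\{f(\ov a;\ov b)\mid \ov k\le\ov a,\ \ov b\le\ov o\}.
\end{equation}
\end{itemize}

\begin{definition}\label{def:local}
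Let $\Gamma$ be a finite set of inequalities in the letters $\ov p$. A first-order formula $\chi(\ov p)$ is a \emph{local correspondent} of $\Gamma$ over $\VV$ if, for every $\HH$ over $\VV$ and all $\ov a$ in $A$,
\[\HH^\delta\models\Gamma[\ov a]\quad\text{iff}\quad\HH\models\chi[\ov a].\]
The set $\Gamma$ is \emph{valid} in $\HH$ if the left side holds for all $\ov a$ in $A$. A \emph{global correspondent} is a sentence defining the spd-algebras over $\VV$ in which $\Gamma$ is valid.
\end{definition}

If $\chi$ is a local correspondent, then $\forall\ov p\,\chi$ is a global one. Moreover, a local correspondent is just a global correspondent of the result of replacing the letters by fresh constants. So a correspondence theorem for any class closed under this replacement, such as the clopen-analytic inequalities, is automatically local.

\subsection{Frames and spaces}\label{ssec:frames}

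Let the standard connectives be partitioned into families, each consisting of one connective and its residuals in some, possibly none, of its coordinates. Let $\DL$ be the variety of \emph{all} distributive LE-algebras satisfying these residuation laws. Let $\BA$ consist of its Boolean members, with negation added to $\FF_A$ and $\GG_A$. The language of $\BA$ is denoted $\LL^\neg$.

Given finitely many letters, we form a relational signature in which each symbol has some \emph{active} positions. It contains:
\begin{itemize}
\item an $(n+1)$-ary \emph{standard} symbol for each family of $n$-ary connectives, with one active position for each member of the family;
\item a unary standard symbol for each letter, with its only position active;
\item a binary \emph{slanted} symbol for each subordination, with both positions active.
\end{itemize}
A \emph{frame} is a structure for this signature. The tuples in its relations are its \emph{edges}. For an active position $i$ of $R$, an \emph{edge at $w$ of kind $(R,i)$} is a tuple $\ov w\in R$ with $w_i=w$. The \emph{diamond} $\langle R,i\rangle(\varphi_j)_{j\ne i}$ is true at $w$ if there is such an edge with $\varphi_j$ true at $w_j$ for all $j\ne i$. \emph{Modal formulas} are built with Boolean connectives and diamonds, letters being nullary diamonds. We write $X\models\varphi$ if $\varphi$ is true at every point of $X$.

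A \emph{space} is a frame on a Stone space whose relations are closed and whose standard diamonds preserve clopen sets. By the dualities of \cite{JT,Ce} (cf.\ \cite[Theorem 1.7 and Proposition 1.14]{DHS}), the pairs $(\HH,\ov a)$ over $\BA$ are, up to isomorphism, the clopen algebras of spaces. The algebra $\HH^\delta$ is then the powerset algebra of the underlying frame. Each connective other than the Boolean ones is a diamond, up to negating some arguments and possibly the value. Thus $\LL^\neg$-formulas and modal formulas translate into each other, and $\HH^\delta\models\Gamma[\ov a]$ iff the dual space satisfies
\[\tau_\Gamma:=\bigwedge\{\neg\varphi\vee\psi\mid(\varphi\le\psi)\in\Gamma\}.\]

\subsection{Simulations}

Relations and maps are applied to tuples coordinatewise, and edges which are matched with each other are always of the same kind. A relation $Z\subseteq X\times Y$ satisfies \emph{forth} for $R$ if, whenever $xZy$, every $R$-edge at $x$ is $Z$-related to an edge at $y$. It satisfies \emph{back} if its converse satisfies forth.

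A \emph{simulation} satisfies forth for all symbols and back for the standard ones. We write $x\sq y$ if some simulation relates $x$ to $y$, and $x\approx y$ if $x\sq y\sq x$. Simulations are closed under unions and composition. Hence $\sq$ is a preorder, and is itself a simulation between any two frames.

A \emph{homomorphism} is a map sending edges to edges. It is a \emph{morphism} if it satisfies back for the standard symbols, and a \emph{bounded morphism} if it satisfies back for all symbols. A point and its image under a bounded morphism are $\approx$-related and satisfy the same formulas.

We write $x\equiv_k y$ if $x$ and $y$ satisfy the same formulas of modal depth at most $k$. Nullary diamonds have depth $1$, so $\equiv_0$ relates all points. As the signature is finite, $x\equiv_{k+1}y$ iff every edge at either point is $\equiv_k$-related to an edge at the other \cite[Section 2.3]{BRV}.

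\section{Correspondence}\label{sec:corr}

In this section, $\VV$ is an arbitrary variety of LE-algebras.

\begin{definition}\label{def:wa}
\emph{Closed} formulas $\kappa$, \emph{open} formulas $\theta$, \emph{left} formulas $\varphi$ and \emph{right} formulas $\psi$ are given by
\begin{align*}
\kappa&::=p\mid\bot\mid\top\mid\kappa\wedge\kappa\mid\kappa\vee\kappa\mid c(\ov\kappa;\ov\theta)&&(c\in\FF\cup\GG_A),\\
\theta&::=p\mid\bot\mid\top\mid\theta\wedge\theta\mid\theta\vee\theta\mid c(\ov\theta;\ov\kappa)&&(c\in\GG\cup\FF_A),\\
\varphi&::=\kappa\mid\theta\mid\kappa\wedge\theta\mid\varphi\vee\varphi\mid f(\ov\varphi;\ov\psi)&&(f\in\FF),\\
\psi&::=\kappa\mid\theta\mid\kappa\vee\theta\mid\psi\wedge\psi\mid g(\ov\psi;\ov\varphi)&&(g\in\GG).
\end{align*}
If $\VV$ is distributive, we also allow $\varphi\wedge\varphi$ and $\psi\vee\psi$. An inequality $\varphi\le\psi$ between a left and a right formula is \emph{weakly analytic}.
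\end{definition}

A clopen-analytic inequality \cite[Definition 2.11]{src} has three layers: a Skeleton, then PIA formulas, then terms without slanted connectives. With these terms substituted, its positive PIA formulas are open and its negative ones are closed. Its Skeleton is built by the recursive clauses for $\varphi$ and $\psi$. Hence it is weakly analytic. The main new freedom is that every standard connective may occur anywhere in a closed or open formula, also above slanted connectives.

\begin{theorem}\label{thm:corr}
Every weakly analytic inequality has a computable local correspondent over $\VV$, of linear size and of the form $\forall\ov x(\eta\Rightarrow\exists\ov z\,\zeta)$, where $\eta$ and $\zeta$ are conjunctions of atoms.
\end{theorem}

We prove the theorem in three steps, identifying formulas with their values under an assignment into $A$.

\paragraph{Step 1 (flattening).} We show by simultaneous induction that each closed formula $\kappa$ has a closed value, and that for $y\in A$ the condition $\kappa\le y$ is expressed by an existentially quantified conjunction of atoms $[\kappa\le y]$. The dual statement, with $[y\le\theta]$, is proved dually. Letters and bounds are immediate.

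Identity \eqref{eq:cont} holds for every connective $c$ used to build closed formulas. For $\wedge$ this is clear, and for $\vee$ it holds because $k_1\vee k_2$ is closed. For $g\in\GG_A$, denseness and (F3) show that $g(\ov k;\ov o)$ is the meet of all $g(\ov o';\ov k')$ with $\ov o'\ge\ov k$ open and $\ov k'\le\ov o$ closed. Compactness supplies $\ov k\le\ov a\le\ov o'$ and $\ov k'\le\ov b\le\ov o$, which gives \eqref{eq:cont}.

In every case, the right side of \eqref{eq:cont} is a down-directed meet of closed elements. So it is closed, and by compactness we can put
\[[c(\ov\kappa;\ov\theta)\le y]:=\exists\ov u\,\exists\ov v\,\big([\ov\kappa\le\ov u]\aand[\ov v\le\ov\theta]\aand c(\ov u;\ov v)\le y\big).\]

\paragraph{Step 2 (approximation).} Fix a parsing of $\varphi\le\psi$. In each use of a clause $\varphi::=\theta$ or $\varphi::=\kappa\wedge\theta$, replace the open formula, say $\theta_i$, by a fresh variable $x_i$. In each use of $\psi::=\kappa$ or $\psi::=\kappa\vee\theta$, replace the closed formula, say $\kappa_j$, by a fresh variable $y_j$. This gives a closed formula $\varphi^\circ$ and an open formula $\psi^\circ$. With $x_i,y_j$ ranging over the elements of $A$ such that $x_i\le\theta_i$ and $\kappa_j\le y_j$, we claim that
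\[\varphi=\bigvee\varphi^\circ(\ov x,\ov y),\qquad\psi=\bigwedge\psi^\circ(\ov x,\ov y).\]
Indeed, a closed element below $\kappa\wedge\theta$ is below $\kappa\wedge x$ for some $x\le\theta$ in $A$, by compactness. By denseness, $\kappa\wedge\theta$ is therefore the join of these elements. The other base cases are trivial or dual. The inductive cases follow from (F3), since each fresh variable occurs only once. For the additional distributive clauses, use (F1).

\paragraph{Step 3 (translation).} By Step 2 and compactness, $\varphi\le\psi$ is equivalent to
\[\forall\ov x\,\forall\ov y\,\big([\ov x\le\ov\theta]\aand[\ov\kappa\le\ov y]\Rightarrow\exists z\,([\varphi^\circ\le z]\aand[z\le\psi^\circ])\big).\]
Moving the quantifiers outwards gives the required form. Each node of the inequality contributes a bounded number of atoms. \qed

\section{Examples}\label{sec:ex}

A binary relation $R$ on a finite set gives a subordination on its powerset, namely $a\prec b$ iff $R^{-1}[a]\subseteq b$. Then $\Diamond$ quantifies existentially over successors, and $\blacksquare$ universally over predecessors.

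\begin{example}\label{ex:mck}
Let $\Box\in\GG_A$ be unary and monotone. Both sides of $\Box\Diamond p\le\Diamond\Box p$ are closed. So this inequality is weakly analytic, and its local correspondent simplifies to
\[\forall y\,\big(\Box p\prec y\Rightarrow\exists u\,(p\prec u\aand\Box u\le y)\big).\]
No set of clopen-analytic inequalities is valid in the same spd-algebras, even among finite Boolean ones.

To see this, let $X=\{y,z,z'\}$ and $R=\{(z,z)\}$, and let $\Box$ be the box of $S=\{(y,z),(y,z'),(z,z),(z',z')\}$. Let $Y$ be the substructure on $\{y,z\}$, and let $r:X\to Y$ fix $Y$ and send $z'$ to $z$. In $X$ both sides of the inequality equal $p\cap\{z\}$. In $Y$ it fails at $y$ for $p=\top$.

Now pull any assignment on $Y$ back along $r$. Since $r$ is a morphism, an open formula true at a point of $Y$ is true at that point in $X$, and a closed formula false there is false in $X$. Since $Y$ is a substructure of $X$, Skeleton nodes propagate this preservation of truth at positive nodes and of falsity at negative nodes. So every clopen-analytic inequality refuted in $Y$ is refuted in $X$.
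\end{example}

\begin{example}\label{ex:dist}
Consider distributive lattices with three subordinations and no standard connectives. Let $\Gamma$ consist of
\[\blacksquare_1\bot\wedge\blacksquare_2\bot\le\bot,\qquad\top\le\blacksquare_1\bot\vee\blacksquare_2\bot,\qquad\top\le\Diamond_3\blacksquare_1\bot.\]
By compactness and distributivity, the first two inequalities force $\blacksquare_1\bot\in A$. So $\Gamma$ corresponds to the conjunction of $\forall c\,(c\prec_1\bot\aand c\prec_2\bot\Rightarrow c=\bot)$ and
\[\exists a\,\exists b\,\big(a\prec_1\bot\aand b\prec_2\bot\aand a\vee b=\top\aand\forall c\,(a\prec_3c\Rightarrow c=\top)\big).\]
However, no set of weakly analytic inequalities of this negation-free language defines the same class. Let $X=\{y,z,w\}$, with
\[R_1=\{(y,y),(w,w)\},\qquad R_2=\{(w,z)\},\qquad R_3=\{(y,y)\}\cup(X\times\{z\}).\]
Then $\Gamma$ holds in $X$ and fails in the substructure $Y=\{y\}$. Extend an assignment on $Y$ constantly to $X$. By induction, a closed formula true at $y$ or $z$ in $X$ is true in $Y$, and one true in $Y$ is true at $y$ in $X$. Open formulas have the same value at $y$ in both structures, since $y$ has no predecessor but itself. As in Example \ref{ex:mck}, every weakly analytic inequality refuted in $Y$ is refuted in $X$. This is why our distributive criterion will refer to the Boolean language.
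\end{example}

\section{Obstructions}\label{sec:obs}

From now on, $\Gamma$ is a finite set of $\LL^\neg$-inequalities, $\tau$ is the modal formula $\tau_\Gamma$, and $m$ is the number of subformulas of $\tau$.

A \emph{sandwich} $S$ consists of disjoint sets $U,V$, a relation on $U\cup V$ for each standard symbol, and, for each slanted symbol $R$, a relation $R_U$ on $U$ and relations $R^0\subseteq R^1\subseteq R^2$ on $V$.

Given a nonempty set $I$ and a map $\ell:I\to\{0,1,2\}$, we define a frame $S[\ell]$ on $U\cup(V\times I)$. Its standard edges are obtained by copying those of $S$ onto $U\cup(V\times\{t\})$ for each $t\in I$. Its slanted edges are those of $R_U$ and, on each $V\times\{t\}$, the copies of those of $R^{\ell(t)}$. We write $S[012]$ and $S[02]$ when $\ell$ is the inclusion of $\{0,1,2\}$ and of $\{0,2\}$, respectively.

A surjection $s:I\to I'$ with $\ell\le\ell's$ induces a surjective morphism $S[\ell]\to S[\ell']$. This morphism is bounded if $\ell=\ell's$.

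\begin{definition}
An \emph{obstruction} for $\tau$ is one of the following:
\begin{enumerate}
\item a \emph{retraction}, i.e.\ morphisms $e:Y\to X$ and $r:X\to Y$ with $re=\mathrm{id}$, such that $X\models\tau$ and $Y\not\models\tau$;
\item a sandwich $S$ such that $S[012]\models\tau$ and $S[02]\not\models\tau$.
\end{enumerate}
Its \emph{size} is $|X|$ in the first case and $|U|+|V|$ in the second.
\end{definition}

\begin{example}\label{ex:obs}
Let $\tau_0=\neg\Diamond\top\vee\Diamond\neg\Diamond\top$. The frame $\{y,d\}$ with $R=\{(y,y),(y,d)\}$ satisfies $\tau_0$. It retracts onto the loop $\{y\}$, which does not.

For $p\le f(\Diamond_1\top\wedge\blacksquare_2\bot)$ with $f\in\FF_A$ monotone, there is a sandwich obstruction with $U=\{u\}$ and $V=\{v\}$. Let $p$ hold only at $u$, and put an $f$-edge from $u$ to $v$. For $i=1,2$, let $R_i$ be empty on $U$, and let $R_i^l$ contain $(v,v)$ iff $l\ge i$.
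\end{example}

\begin{lemma}\label{lem:small}
If $\tau$ has an obstruction, then it has one of size at most $2^{2^{m+2}}$.
\end{lemma}
\begin{proof}
The \emph{type} of a point is the set of subformulas of $\tau$ true at it. Suppose that an equivalence relation identifies only points of equal type, and give the quotient the images of the edges. By the filtration lemma \cite[Section 2.3]{BRV}, each class has the type of its members.

In a sandwich, identify two points of $U$ if their types agree both in $S[012]$ and in $S[02]$. Identify $v,v'\in V$ if $(v,l)$ and $(v',l)$ have equal types for each available $l$ in each of these two frames. If $S'$ is the quotient sandwich, then $S'[012]$ and $S'[02]$ are quotients of $S[012]$ and $S[02]$ as above. So $S'$ is an obstruction, of size at most $2^{2m}+2^{5m}$.

In a retraction, let $\alpha(x)$ record the type of $x\in X$ and whether $x\in e[Y]$. Let $\beta(y)$ record the type of $y\in Y$ and the set $\{\alpha(x)\mid r(x)=y\}$. Put
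\[y\sim y'\iff\beta(y)=\beta(y'),\qquad x\sim x'\iff\alpha(x)=\alpha(x')\text{ and }r(x)\sim r(x').\]
The only point of $e[Y]$ above $y$ is $e(y)$, so $\beta(y)$ determines $\alpha(e(y))$. Hence $e$ and $r$ induce homomorphisms between the quotients, with $re=\mathrm{id}$. It remains to check back for standard edges.

An edge at the class of $r(x)$ comes from an edge at some $y'\sim r(x)$. By the definition of $\beta$, there is $x'\sim x$ with $r(x')=y'$. The edge lifts to $x'$ because $r$ is a morphism.

An edge at the class of $e(y)$ comes from an edge at some $x'\sim e(y)$. By the definition of $\alpha$, we have $x'=e(y')$, where $y'=r(x')\sim y$. The edge lifts to $y'$ because $e$ is a morphism.

The resulting obstruction has size at most $2^{2m+1+2^{m+1}}$. Both bounds are at most $2^{2^{m+2}}$.
\end{proof}

The next proposition is where first-order definability is used. The \emph{inverse limit} of a sequence of frames consists of the compatible sequences of points, with relations defined coordinatewise.

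\begin{proposition}\label{prop:limit}
Suppose that $\Gamma$ has a local correspondent $\chi$ over $\BA$. Let $h_n:F_{n+1}\to F_n$, for $n\in\mathbb N$, be morphisms between finite frames satisfying $\tau$. Then their inverse limit $F$ satisfies $\tau$.
\end{proposition}
\begin{proof}
We may assume that $F$ is nonempty. A \emph{chart of level $n$} on a space is a pair $(C,g)$ such that:
\begin{itemize}
\item $C$ is clopen, and every edge with a coordinate in $C$ lies in $C$;
\item $g:C\to F_n$ is a continuous surjection which, for each $R$, maps the $R$-edges in $C$ onto those of $F_n$.
\end{itemize}
A chart $(C',g')$ of level $n+1$ \emph{refines} $(C,g)$ if $C'\subseteq C$ and $g=h_ng'$ on $C'$. It \emph{decides} a clopen set $D$ if $D\cap C'$ is a union of fibres of $g'$. For families $P_n$ of charts of level $n$, consider the condition
\begin{itemize}
\item[$(*_n)$] for every chart in $P_n$ and every clopen $D$, some chart in $P_{n+1}$ refines that chart and decides $D$.
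\end{itemize}

Fix $N$. We first build a space satisfying $\tau$, with $P_0\neq\varnothing$ and $(*_n)$ for all $n<N$. We define spaces $X_n$ and continuous morphisms $g_n:X_n\to F_n$ by downward induction, starting with $X_N=F_N$ and $g_N=\mathrm{id}$. As a frame, $X_n$ is the disjoint union of $F_n$ and a countable infinity of copies of $X_{n+1}$. The map $g_n$ is the identity on $F_n$ and $h_ng_{n+1}$ on each copy. A set $D$ is clopen if its trace on each copy is clopen and it agrees with $g_n^{-1}[D\cap F_n]$ on all but finitely many copies.

These sets form a Boolean algebra which separates points. If finitely many of them cover $F_n$, then they cover all but finitely many copies, so $X_n$ is compact. The relations are closed. Indeed, a non-edge inside $F_n$ has a neighbourhood of non-edges formed by fibres of $g_n$. Any other non-edge has a coordinate in a copy of $X_{n+1}$, which is clopen, has closed relations, and is left by no edge. Finally, standard diamonds preserve clopen sets, because they are computed copy by copy and commute with inverse images under morphisms. So $X_n$ is a space.

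The space $X_0$ satisfies $\tau$, being a disjoint union of copies of $F_0,\dots,F_N$. Let $P_n$ consist of the copies of $(X_n,g_n)$ in $X_0$. Then $(*_n)$ holds for $n<N$, by the definition of the topology.

Now code a chart by the finite tuple of its fibres. For clopen sets $a_j$, the statement that $\prod_j a_j$ meets $R$ is first-order in the clopen algebra. Hence so are the properties of being a chart, refining and deciding. Add a predicate for each $P_n$. By first-order compactness and the L\"owenheim--Skolem theorem, there is a countable spd-algebra over $\BA$, with an assignment satisfying $\chi$, and with families of charts such that $P_0\ne\varnothing$ and $(*_n)$ holds for \emph{all} $n$. Since $\chi$ is a local correspondent, its dual space $X$ satisfies $\tau$.

Enumerate the clopen sets of $X$ as $D_0,D_1,\dots$. Choose charts $(C_n,q_n)\in P_n$ such that $(C_{n+1},q_{n+1})$ refines $(C_n,q_n)$ and decides $D_n$. Put $C=\bigcap_nC_n$. No edge leaves $C$, so $C\models\tau$.

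The maps $q_n$ induce a homomorphism $q:C\to F$. It is injective because every clopen set is decided. Given an edge of $F$, the edges in $C_n$ which $q_n$ sends to its $n$th projection form a decreasing sequence of nonempty closed sets. By compactness, it is the image of an edge in $C$. The same argument applies to points. So $q$ is an isomorphism, and $F\models\tau$.
\end{proof}

\begin{lemma}\label{lem:seq}
If $\tau$ has a finite obstruction, then $\tau$ fails in the inverse limit of some sequence of morphisms between finite frames satisfying $\tau$.
\end{lemma}
\begin{proof}
For a retraction, take $F_n=X$ and $h_n=er$. The limit is isomorphic to $Y$.

For a sandwich, let $I_n=\{0,\dots,n+2\}$. Put $\ell_n(t)=0$ for $t\le n$, $\ell_n(n+1)=1$ and $\ell_n(n+2)=2$. The frame $F_n=S[\ell_n]$ has a bounded morphism to $S[012]$, so it satisfies $\tau$. The surjection $t\mapsto\min(t,n+2)$ from $I_{n+1}$ to $I_n$ does not decrease labels, so it induces a morphism $h_n$.

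The limit of the sets $I_n$ is $\mathbb N\cup\{\infty\}$. Each finite $t$ eventually has label $0$, while $\infty$ always has label $2$. So the limit frame is $S[\ell]$, where $\ell$ is $0$ on $\mathbb N$ and $\ell(\infty)=2$. It has a bounded morphism onto $S[02]$, and hence refutes $\tau$.
\end{proof}

\section{Characterization of local correspondence}\label{sec:char}

\begin{theorem}\label{thm:main}
For every finite set $\Gamma$ of $\LL^\neg$-inequalities, the following are equivalent:
\begin{itemize}
\item[(a)] $\Gamma$ has a local correspondent over $\BA$;
\item[(b)] $\tau_\Gamma$ is preserved under inverse limits of sequences of morphisms between finite frames;
\item[(c)] $\tau_\Gamma$ has no obstruction of size at most $2^{2^{m+2}}$;
\item[(d)] some weakly analytic $\LL^\neg$-inequality is satisfied by the same assignments as $\Gamma$ in every spd-algebra over $\BA$.
\end{itemize}
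\end{theorem}

Theorem \ref{thm:corr}, Proposition \ref{prop:limit} and Lemma \ref{lem:seq} give (d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c). In the rest of this section we assume (c) and prove (d). By Lemma \ref{lem:small}, $\tau$ has no obstruction of any size.

Call a homomorphism $q$ \emph{$k$-tight}, for $k\ge1$, if $w\approx q(w)$ and $w\equiv_kq(w)$ for all $w$. The plan is to turn a $k$-tight map into a model of $\tau$ into a $(k+1)$-tight one. Retractions will remove the unwanted slanted edges of the target, and sandwiches its unwanted standard edges.

\begin{lemma}\label{lem:tight}
A homomorphism $q:F\to G$ is $k$-tight iff, for every $w\in F$ and every edge $\ov b$ at $q(w)$:
\begin{itemize}
\item[(i)] $\ov b\sq q(\ov w)$ for some edge $\ov w$ at $w$;
\item[(ii)] if $\ov b$ is standard, then $q(\ov w)\sq\ov b$ for some edge $\ov w$ at $w$;
\item[(iii)] $\ov b\equiv_{k-1}q(\ov w)$ for some edge $\ov w$ at $w$.
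\end{itemize}
\end{lemma}
\begin{proof}
Let $q$ be $k$-tight. Then $q(w)\sq w$, $w\sq q(w)$ and $w\equiv_kq(w)$ give (i), (ii) and (iii), respectively, with $\ov w$ in place of $q(\ov w)$. Tightness allows us to replace $\ov w$ by $q(\ov w)$.

Conversely, assume (i)--(iii). The relation $\{(w,x)\in F\times G\mid q(w)\sq x\}$ is a simulation. Forth holds because $q$ is a homomorphism. For back, a standard edge $\ov x$ at $x$ gives an edge $\ov b\sq\ov x$ at $q(w)$, and (ii) applies.

The relation $\{(x,w)\in G\times F\mid x\sq q(w)\}$ is also a simulation. For forth, an edge $\ov x$ at $x$ gives an edge $\ov b$ at $q(w)$ with $\ov x\sq\ov b$, and (i) applies. For back, apply back for $x\sq q(w)$ to the image of the given edge. So $w\approx q(w)$.

Finally, $w\equiv_lq(w)$ for all $l\le k$, by induction on $l$. Edges at $w$ are matched by their images, and edges at $q(w)$ are matched using (iii).
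\end{proof}

In particular, (i)--(iii) hold whenever $\ov b$ is the image of an edge at $w$.

\paragraph{Eliminating slanted edges.}

\begin{lemma}\label{lem:slanted}
Let $e:Y\to X$ be $k$-tight and $X\models\tau$. Then there is a $k$-tight map from $Y$ into a model of $\tau$ which satisfies back for the slanted symbols.
\end{lemma}
\begin{proof}
Let $N$ be the disjoint union of the sets $Y$ and $X$, and let $j:N\to X$ be $e$ on $Y$ and the identity on $X$. The slanted edges of $N$ are those of $Y$ and those of $X$. Its standard edges are all tuples whose $j$-image is an edge. Then $j$ is a morphism. It is $k$-tight by Lemma \ref{lem:tight}: only slanted edges at the images of points of $Y$ can fail to lift, and these are covered by the tightness of $e$.

Since $e$ and $j$ are $k$-tight, so is the inclusion $Y\to N$. It satisfies back for the slanted symbols by construction. It remains to prove $N\models\tau$.

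Let $P=\{(x,n)\in X\times N\mid x\sq n\}$, and let $B$ be the disjoint union of $N$ and $P$. Define $\pi:B\to X$ and $r:B\to N$ as $j$ and the identity on $N$, and as the two projections on $P$. A slanted edge of $B$ is any pair which both $\pi$ and $r$ send to edges. A standard edge is a tuple with this property which lies entirely in $N$ or entirely in $P$.

The inclusion $N\to B$ is a morphism, since $j$ is a homomorphism and no standard edge leaves $N$. The map $r$ is a morphism: back at $(x,n)$ follows from back for $x\sq n$. So $N$ is a retract of $B$.

The map $\pi$ is a bounded morphism. At $(x,n)\in P$, edges lift by forth for $x\sq n$. At $n\in N$, standard edges lift because $j$ is a morphism. Slanted edges lift by forth for $j(n)\sq n$, with the other endpoint taken in $P$. Hence $B\models\tau$. As there is no obstruction, $N\models\tau$.
\end{proof}

\paragraph{Eliminating standard edges.}

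\begin{lemma}\label{lem:standard}
Let $e:Y\to X$ be $k$-tight and satisfy back for the slanted symbols, and let $X\models\tau$. Then there is a $(k+1)$-tight map from $Y$ into a model of $\tau$.
\end{lemma}
\begin{proof}
We define a sandwich $S$ with
\[U=Y,\qquad V=\{(v^0,v^1,v^2)\in X^3\mid v^0\sq v^1\sq v^2\}.\]
For slanted $R$, let $R_U$ be the relation of $Y$. Let $vR^lw$ hold iff $v^hRw^h$ for all $h\ge l$, so that $R^0\subseteq R^1\subseteq R^2$. The standard edges are of three sorts:
\begin{itemize}
\item the edges of $Y$;
\item the tuples in $V$ whose three projections are edges of $X$;
\item \emph{mixed} edges, defined as follows. Take $y\in Y$ and edges $\ov x^0\sq\ov x^1\sq\ov x^2$ of kind $(R,i)$ at $e(y)$, where $\ov x^0$ and $\ov x^2$ are images of edges at $y$. Put $y$ in position $i$, and $(x_j^0,x_j^1,x_j^2)$ in each position $j\ne i$.
\end{itemize}
Define $q:S[012]\to X$ by $q(y)=e(y)$ and $q(v,l)=v^l$. This is a homomorphism, and we check that it is bounded.

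Consider a point $(v,l)$ and an edge at $v^l$. If the edge is standard, forth and back along $v^0\sq v^1\sq v^2$ extend it to a chain of three edges, and hence to an edge at $v$ in $V$. If it is slanted, with other endpoint $w^l$, forth supplies $w^h$ for $h>l$, and we put $w^h=w^l$ for $h<l$. This gives an $R^l$-edge. In both cases the edge lifts \emph{inside} $V\times\{l\}$.

At $y\in Y$, slanted edges lift by hypothesis. A standard edge $\ov x^1$ at $e(y)$ lies between the images of two edges at $y$, by Lemma \ref{lem:tight}(i) and (ii). So it lifts to the copy of a mixed edge in $Y\cup(V\times\{1\})$.

Hence $S[012]\models\tau$. As there is no obstruction, $X':=S[02]$ satisfies $\tau$.

The restriction of $q$ to $X'$ is $k$-tight by Lemma \ref{lem:tight}. Indeed, at $(v,0)$ and $(v,2)$ all edges still lift, and at $y$ the edges of $Y$ provide the witnesses. Since $e$ is $k$-tight too, so is the inclusion $Y\to X'$.

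Finally, we compare $y$ in $Y$ with $y$ in $X'$. Each edge at $y$ in $Y$ is $\equiv_k$-related to itself viewed in $X'$. Conversely, let $\ov w$ be an edge at $y$ in $X'$. It is an edge of $Y$, or the copy of a mixed edge with index $0$ or $2$. In either case $q(\ov w)=e(\ov y)$ for some edge $\ov y$ at $y$ in $Y$, and therefore
\[\ov w\equiv_kq(\ov w)=e(\ov y)\equiv_k\ov y.\]
So the inclusion $Y\to X'$ is $(k+1)$-tight.
\end{proof}

Applying the two lemmas repeatedly, until $k$ reaches the modal depth of $\tau$, we obtain the following under our assumption (c).

\begin{proposition}\label{prop:reflect}
If there is a $1$-tight map $Y\to X$ and $X\models\tau$, then $Y\models\tau$.\qed
\end{proposition}

\paragraph{Extracting an inequality.}
Call a modal formula \emph{closed} if it is built from $\bot,\top$ with $\wedge$, $\vee$, all diamonds and the duals of standard diamonds. Call its negation \emph{open}. A \emph{$\Sigma$-formula} is built from closed and open formulas with $\wedge$, $\vee$ and diamonds. The translations of these formulas into $\LL^\neg$ are closed, open and left formulas, respectively. So $\sigma\le\bot$ is weakly analytic for every $\Sigma$-formula $\sigma$.

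\begin{proof}[Proof of Theorem \ref{thm:main}, (c)$\Rightarrow$(d)]
Let $\Delta$ be the set of $\Sigma$-formulas which are false at all points of all models of $\tau$. We show that every nonempty frame $Y$ in which all members of $\Delta$ are false everywhere satisfies $\tau$. Passing to an elementary extension, we may assume that $Y$ is $\omega$-saturated.

For each $\Sigma$-formula outside $\Delta$, choose a model of $\tau$ in which it is true somewhere. Let $X$ be an $\omega$-saturated elementary extension of the disjoint union of these models, so that $X\models\tau$. Put $yZx$ iff every $\Sigma$-formula true at $y$ is true at $x$.

No finite conjunction of $\Sigma$-formulas true at $y$ belongs to $\Delta$. So, by saturation, every $y$ is $Z$-related to some $x$. Since $\Sigma$-formulas are closed under conjunction and diamonds, saturation also gives forth for $Z$ and all symbols.

Between $\omega$-saturated frames, the relation ``every closed formula true at $a$ is true at $b$'' is a simulation. Forth follows from the closure of closed formulas under conjunction and diamonds. For back, note that the relation also says that every open formula true at $b$ is true at $a$. Up to equivalence, open formulas are closed under conjunction and standard diamonds, so the same argument applies. As both closed and open formulas are $\Sigma$-formulas, $yZx$ implies $y\approx x$.

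Regard $Z$ as a substructure of $Y\times X$. Its first projection is a bounded morphism onto $Y$, so $(y,x)\approx y\approx x$ for every $(y,x)\in Z$. Points related by $\approx$ have edges of the same kinds, and so are related by $\equiv_1$. Hence the second projection is $1$-tight. By Proposition \ref{prop:reflect}, $Z\models\tau$, and therefore $Y\models\tau$.

By first-order compactness, finitely many members of $\Delta$ suffice. Their disjunction is a $\Sigma$-formula $\sigma$ such that
\begin{equation}\label{eq:sigma}
F\models\tau\quad\text{iff}\quad F\models\neg\sigma\qquad\text{for every frame }F.
\end{equation}
Applying this to spaces shows that $\sigma\le\bot$ is as required in (d).
\end{proof}

\begin{remark}
If negation is the only standard connective, then $\sigma\le\bot$ is analytic in the sense of \cite{src}. So in that signature the class of \cite{src} contains, up to equivalence, every inequality with a local correspondent. Example \ref{ex:mck} shows that this fails once a single standard operator is added.
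\end{remark}

\section{The decision procedure}\label{sec:dec}

We first show that local correspondents descend along embeddings of the underlying algebras.

\begin{lemma}\label{lem:transfer}
Let $\VV,\VV'$ be varieties of LE-algebras such that each member of $\VV$ embeds into a reduct of a member of $\VV'$. Let $\Gamma$ be a finite set of inequalities in the language of spd-algebras over $\VV$. If $\Gamma$ has a local correspondent $\chi'$ over $\VV'$, then it has one over $\VV$. Given finite axiomatizations of the varieties, it can be computed from $\chi'$.
\end{lemma}
\begin{proof}
Let $\HH$ over $\VV$ be a substructure of the reduct of $\HH'$ over $\VV'$. Call $(\HH,\HH')$ a \emph{strong pair} (cf.\ the strong morphisms of \cite{DHS}) if, for all slanted $f\in\FF$, $a\in A$ and $c\in A'$,
\[f(a)\le c\text{ in }\HH'\quad\text{iff}\quad f(a)\le b\le c\text{ for some }b\in A,\]
and dually for slanted $g\in\GG$. These are finitely many first-order conditions on the pair.

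Every $\HH$ occurs in a strong pair. Indeed, embed $A$ into some $A'\in\VV'$. Put $c\prec'd$ iff $c\le a\prec b\le d$ for some $a,b\in A$, reversing the order on a side where $A^\partial$ is involved.

In a strong pair, the inclusion extends to a complete lattice embedding $h:A^\delta\to A'^\delta$ \cite{GH}. It commutes with all connectives on arguments from $A$; for slanted connectives this is the displayed condition. If $k\in A^\delta$ is closed and $h(k)\le c\in A'$, compactness gives $a\in A$ with $k\le a\le c$, and dually for open elements. So \eqref{eq:cont} shows that $h$ commutes with each $f\in\FF$ on arguments $(\ov k;\ov o)$. By denseness and (F3), it does so on all arguments. The case of $\GG$ is dual. Hence, for $\ov a$ in $A$,
\[\HH^\delta\models\Gamma[\ov a]\quad\text{iff}\quad\HH'^\delta\models\Gamma[\ov a]\quad\text{iff}\quad\HH'\models\chi'[\ov a].\]

Ultraproducts of strong pairs are strong pairs. By \L o\'s's theorem for $\chi'$, the set $\Gamma$ therefore holds in an ultraproduct of structures $(\HH_i,\ov a_i)$ iff it holds in almost all factors. By the Keisler--Shelah theorem \cite[Section 6.1]{CK}, the structures over $\VV$ which satisfy $\Gamma$ form an elementary class, and so do those which refute it. By compactness, a single formula $\chi(\ov p)$ separates the two classes.

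To compute such a formula, enumerate the consequences of the axioms of strong pairs, until one states that some $\chi$, evaluated in $\HH$, agrees on all tuples from $A$ with $\chi'$, evaluated in $\HH'$.
\end{proof}

\begin{theorem}\label{thm:decide}
A finite set of $\LL$-inequalities has a local correspondent over $\DL$ iff it satisfies the equivalent conditions of Theorem \ref{thm:main}. For each of $\DL$ and $\BA$, there is an algorithm which, given a signature and a finite set of inequalities, decides whether that set has a local correspondent, and outputs one if it does.
\end{theorem}
\begin{proof}
A local correspondent over $\DL$ is also one over $\BA$. For the converse we apply Lemma \ref{lem:transfer}, with the following embedding (cf.\ \cite{CPZ}). For $A\in\DL$, represent $A^\delta$ as the upsets of a poset $W$. Residuation laws pass from $A$ to $A^\delta$ \cite{CP}. For $u\subseteq W$, let ${\uparrow}u$ be the least upset containing $u$, and $u^\circ$ the greatest upset contained in $u$. Extend the standard operations to $\mathcal P(W)$ by
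\[f'(\ov u;\ov v)=f({\uparrow}\ov u;\ov v^\circ),\qquad g'(\ov u;\ov v)=g(\ov u^\circ;{\uparrow}\ov v).\]
The maps ${\uparrow}$ and $(\cdot)^\circ$ are the adjoints of the inclusion of the upsets. So normality and the residuation laws are preserved, and we obtain a member of $\BA$ into which $A$ embeds.

The algorithm is as follows.
\begin{enumerate}
\item Inspect all retractions and sandwiches of size at most $2^{2^{m+2}}$. If one is an obstruction for $\tau_\Gamma$, report that there is no local correspondent.
\item Otherwise, enumerate $\Sigma$-formulas $\sigma$ and first-order proofs, until a proof of \eqref{eq:sigma} is found.
\item Apply Theorem \ref{thm:corr} to $\sigma\le\bot$. Over $\BA$, output the result. Over $\DL$, first transform it by Lemma \ref{lem:transfer}.
\end{enumerate}
Step 1 is a finite search, and is correct by Theorem \ref{thm:main}. Step 2 terminates by the proof of that theorem and the completeness of first-order logic.
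\end{proof}

There is no such algorithm for global correspondents.

\begin{theorem}\label{thm:undec}
Over Boolean algebras with two unary normal modal operators and one subordination relation, it is undecidable whether an inequality has a global correspondent.
\end{theorem}
\begin{proof}
It is undecidable whether the normal bimodal logic axiomatized by a given formula $\alpha$ is consistent \cite{Th} (cf.\ \cite[Chapter 9]{Kr}). Write $\alpha$ with the two standard operators, and consider $\top\le\alpha\wedge\tau_0$, where $\tau_0$ is as in Example \ref{ex:obs}.

If the logic is inconsistent, then $\bot=\top$ is a global correspondent. Suppose that it is consistent. Then its variety $\VV'$ has a nontrivial member, and every Boolean algebra embeds into a power of this member. Since $\tau_0$ contains no letters, a global correspondent of our inequality would be a local correspondent of $\top\le\tau_0$ over $\VV'$. By Lemma \ref{lem:transfer}, $\top\le\tau_0$ would then have a local correspondent over Boolean algebras. This contradicts Example \ref{ex:obs} and Theorem \ref{thm:main}.
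\end{proof}

\section{Conclusions}\label{sec:concl}

We have enlarged the class of inequalities covered by the correspondence theorem of \cite{src}. Over $\DL$ and $\BA$, we have replaced its sufficient condition by a decidable criterion which is necessary and sufficient for local correspondence. A negative answer comes with a finite obstruction, and a positive answer with a first-order formula. Two directions remain open.

\paragraph{Other varieties.} Theorem \ref{thm:corr} holds over every variety, but we have not proved a converse for non-distributive lattices, or for subvarieties such as Heyting algebras. Lemmas \ref{lem:slanted} and \ref{lem:standard} modify the standard relations, and need not preserve additional laws.

\paragraph{Complexity.} The bound in Lemma \ref{lem:small} is doubly exponential, and we do not know whether it is optimal. Once a correspondent is known to exist, we find it by proof search, which gives no explicit bound on its size.

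\end{document}
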